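\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}

\title{A Short Proof That Randomized Recommendations\\ Keep Preferences Stationary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommendation system can change the tastes it is meant to serve. In a model
where users move towards content they like and away from content they dislike,
\citet{dm} showed that a suitable random choice of content keeps a user's
preferences close to where they began, with logarithmic regret. Their proof
imports a convergence theorem for streaming PCA that rests on matrix
concentration.

We give a self-contained proof of about one page. The dynamics are a projected
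step on the unit ball, so the squared distance to the target satisfies an
inequality that telescopes. A single sum then bounds both the current error and
the regret. The only outside facts we use are Hoeffding's lemma and Ville's
inequality. We recover the original guarantees with smaller constants, and we
show that the recommended items need not be aligned with one another and that
the step sizes need not depend on the time horizon.
\end{abstract}

\section{Introduction}

People's preferences respond to what they are shown. A platform that keeps
offering the same item may find that its user comes to like that item, which says
little about how well the user was served. \citet{dm} therefore propose a
different goal, \emph{stationarity}: recommend so that preferences stay near
their initial value.

Their main theorem says that randomization achieves this goal. If items are drawn
independently from a fixed distribution, then with high probability the user's
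preference vector approaches the dominant eigenvector of the items' second moment
matrix, with squared error of order $1/t$ up to a given horizon (their
Corollary~6). If that eigenvector is the initial preference, the regret is
logarithmic (their Corollary~7). The difficult part is delegated to an analysis
of Oja's algorithm by \citet{hnw}. The purpose of this paper is to prove both
statements directly.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{One inequality gives both convergence and regret}
(Theorem~\ref{thm:main}). Its proof expands one square, applies one scalar
martingale bound, and telescopes. It involves no matrix concentration, moment
recursion, products of contraction factors, epochs, or union bound.
\item \textbf{The original theorem follows at full strength}
(Corollary~\ref{coro:dm}). The constant $4e^2$ in the convergence rate becomes
$2$, and the constant in the hypothesis, previously bounded by $175$, can be
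taken to be $2$.
\item \textbf{Two hypotheses can be dropped.} The items need not be
``self-aligned,'' and the step size need not depend on the horizon. As a result,
convex constraints on the item weights are enough for logarithmic regret at all
horizons at once (Corollary~\ref{coro:design}).
\end{itemize}

\section{Related Work}

\subsection{Preference Dynamics and Oja's Algorithm}

The update we study was introduced as a model of polarization by \citet{hazla}
and developed by \citet{gaitonde}. \citet{dm} brought it to personalized
recommendation, and used the fact that under random items it coincides with the
streaming PCA algorithm of \citet{oja}.

The result they invoke is Theorem~12 of \citet{hnw} (Theorem~4.2 in the arXiv
version). In the case needed here, that proof follows the tangent of the angle to
the eigenvector. It expands a random denominator, controls it on a nested
sequence of good events, and solves a recursion for high moments derived from the
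uniform smoothness of Schatten norms. Dean and Morgenstern add a union bound over
time and two inductions to control signs.

Scalar martingale analyses are closer to ours. \citet{bdf} follow the squared
sine of the angle. They use Hoeffding's lemma and a maximal inequality over a
sequence of epochs, and bound the expected error on a good event. The drift
computation~\eqref{eq:drift} below is theirs. The tangent vector in it is the
update direction of \citet{krasulina}, which agrees with Oja's to first order
\citep{ojak}. \citet{chou} treat local convergence with stopped processes.
\citet{pham} bound the noise by the square root of the error, as we do
in~\eqref{eq:range}, and stitch together maximal inequalities on short intervals.
They obtain a time-uniform rate of order $\log\log t/t$. \citet{br} obtain
data-dependent envelopes by unrolling a one-step recursion and bounding the
resulting weighted noise sums. Their Lemma~2.1 requires the recursion only while
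the error is inside the envelope, and our closing induction is of the same kind.

These works prove things that we do not, such as sharper rates, random
initialization, or several eigenvectors. In particular, time-uniform convergence
of Oja's algorithm is not new here. Our argument is shorter because of two
choices. First, we measure error by squared Euclidean distance instead of the
sine or tangent. Normalization can then only reduce the error, and the error
distinguishes the eigenvector from its negative. Second, we sum the recursion
instead of unrolling it. The noise then appears as an unweighted sum, and the
drift absorbs its variance term by term. So one concentration bound, with one
fixed parameter, covers the whole trajectory.

\subsection{Strongly Convex Optimization}

The second choice is borrowed from convex optimization. Telescoping squared
distances under step sizes of order $1/t$ is how \citet{hak} prove logarithmic
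regret for projected gradient descent. The idea that the variance of the noise is
controlled by the error being bounded appears in \citet{kt}, \citet{rss}, and
\citet{hlr}. The way we combine Hoeffding's lemma with Ville's inequality is
standard; see \citet{howard}. For online PCA, \citet{garber} obtains
polylogarithmic regret from a warm start for a blocked and regularized form of
Oja's algorithm, by comparing it with gradient ascent on a semidefinite
relaxation.

\section{Setting}

We use the model of \citet{dm}. Items form a finite set $Q$ of unit vectors in
$\R^d$, where $d\geq 2$, and the user starts from a unit preference vector $p_0$.
When $q_t\in Q$ is recommended, the user's affinity for it is
$y_t=q_t^\top p_t$, and the preference becomes
\[
p_{t+1}=\frac{p_t+\eta_t y_t q_t}{\|p_t+\eta_t y_t q_t\|},
\qquad \eta_t=\frac{\eta}{t+s}.
\]
Here $\eta$ and $s$ are positive reals, and $\|\cdot\|$ is the Euclidean norm, or
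the operator norm for matrices. Regret for the stationarity objective is
\[
R(T)=\sum_{t=0}^{T-1}\bigl(1-p_0^\top p_t\bigr).
\]

A randomized policy draws $q_0,q_1,\dots$ independently according to probability
weights $\alpha$ on $Q$. Let $\Sigma=\sum_{q\in Q}\alpha_q qq^\top$ have
eigenvalues $\lambda_1>\lambda_2\geq\dots\geq\lambda_d\geq0$, and let $v$ be a
unit eigenvector for $\lambda_1$. As in the original theorem, we will assume
\begin{equation}\label{eq:assume}
v^\top p_0\geq\frac{\sqrt2}{2}
\qquad\text{and}\qquad
\eta\geq\frac{8}{\lambda_1-\lambda_2}.
\end{equation}
Throughout, $\delta\in(0,1)$, $\E_t$ is expectation given $q_0,\dots,q_{t-1}$,
and
\[
c_t=v^\top p_t,\qquad
\ell_t=1-c_t=\tfrac12\|p_t-v\|^2,\qquad
\sigma_t=\sqrt{1-c_t^2}=\|v-c_tp_t\|.
\]

We use two textbook facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding}. If $X$ takes values in an
interval of length $b$, then $\E e^{\theta(\E X-X)}\leq e^{\theta^2b^2/8}$ for
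every real $\theta$.
\item \emph{Ville's inequality} \citep{ville}. If $(Z_t)$ is a nonnegative
supermartingale with $Z_0=1$, then with probability at least $1-\delta$ we have
$Z_t\leq1/\delta$ for all $t$.
\end{itemize}

\section{Stationary Preferences Under Randomization}

We first prove an inequality that holds along the whole trajectory. We then read
off the guarantees of \citet{dm} from it, and finally consider the choice of
weights.

\subsection{Convergence of Randomized Recommendations}

\begin{thm}\label{thm:main}
Assume~\eqref{eq:assume} and $s\geq1+\eta^2\max\{2,\log(1/\delta)\}$. Then with
probability at least $1-\delta$, for all $t\geq0$,
\begin{equation}\label{eq:main}
(t+s-1)\,\ell_t+3\sum_{k=0}^{t-1}\ell_k
\;\leq\;
B_t:=(s-1)\,\ell_0+\frac{\eta^2}{8}\log\frac1\delta
+\eta^2\log\Bigl(1+\frac{t}{s-1}\Bigr).
\end{equation}
\end{thm}

The first term on the left gives the convergence rate, and the second gives the
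regret. The three terms on the right come from the initial error, the randomness
of the items, and the second order effect of each step.

\begin{proof}
\emph{One step.} Let $u_t=y_t(q_t-y_tp_t)$ and $g_t=v^\top u_t$. Then
$u_t\perp p_t$ and $\|u_t\|^2=y_t^2(1-y_t^2)\leq1/4$, so
\begin{equation}\label{eq:range}
|g_t|=|(v-c_tp_t)^\top u_t|\leq\sigma_t/2\leq1/2.
\end{equation}
Since $p_t+\eta_ty_tq_t=(1+\eta_ty_t^2)p_t+\eta_tu_t$, the vector $p_{t+1}$ is
the normalization of $p_t+\kappa u_t$, where
$\kappa=\eta_t/(1+\eta_ty_t^2)$ satisfies $0\leq\eta_t-\kappa\leq\eta_t^2$. As
$\|p_t+\kappa u_t\|\geq1$, this normalization is the projection onto the unit
ball, which does not increase the distance to $v$. Hence
\begin{equation}\label{eq:step}
\ell_{t+1}\leq\tfrac12\|p_t-v+\kappa u_t\|^2
=\ell_t-\kappa g_t+\tfrac12\kappa^2\|u_t\|^2
\leq\ell_t-\eta_tg_t+\eta_t^2,
\end{equation}
because $(\eta_t-\kappa)g_t\leq\eta_t^2/2$ and
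$\frac12\kappa^2\|u_t\|^2\leq\eta_t^2/8$.

Next, $\E_tu_t=\Sigma p_t-(p_t^\top\Sigma p_t)p_t$ and
$p_t^\top\Sigma p_t\leq\lambda_1c_t^2+\lambda_2\sigma_t^2$. So whenever
$c_t\geq1/2$,
\begin{equation}\label{eq:drift}
\eta\,\E_tg_t=\eta c_t(\lambda_1-p_t^\top\Sigma p_t)
\geq\eta c_t(\lambda_1-\lambda_2)\sigma_t^2\geq4\sigma_t^2.
\end{equation}

\emph{The noise.} Let $\xi_t=\eta(\E_tg_t-g_t)-\sigma_t^2$. Given the past, $g_t$
lies in an interval of length $\sigma_t$ by~\eqref{eq:range}, whatever the value
of $c_t$. Hoeffding's lemma with $\theta=8/\eta$ gives
$\E_te^{8\xi_t/\eta^2}\leq1$. Thus $\exp(8\eta^{-2}\sum_{k<t}\xi_k)$ is a
supermartingale starting at $1$. By Ville's inequality, with probability at least
$1-\delta$,
\begin{equation}\label{eq:noise}
\sum_{k<t}\xi_k\leq\frac{\eta^2}{8}\log\frac1\delta
\qquad\text{for all }t\geq0.
\end{equation}

\emph{The sum.} Fix a trajectory satisfying~\eqref{eq:noise}. We
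prove~\eqref{eq:main} and $c_t\geq1/2$ together by induction on $t$. Suppose that
$c_k\geq1/2$ for all $k<t$, which is vacuous for $t=0$. For these $k$,
\eqref{eq:drift} and $\sigma_k^2=(1+c_k)\ell_k\geq\frac32\ell_k$ give
$-\eta g_k\leq\xi_k-3\sigma_k^2\leq\xi_k-4\ell_k$. Multiplying~\eqref{eq:step} at
time $k$ by $k+s$ therefore yields
\[
(k+s)\,\ell_{k+1}-(k+s-1)\,\ell_k+3\ell_k\leq\xi_k+\frac{\eta^2}{k+s}.
\]
Sum over $k<t$. By~\eqref{eq:noise} and
$\sum_{k<t}\frac1{k+s}\leq\log(1+\frac t{s-1})$, we obtain~\eqref{eq:main}.
Finally, $\ell_0\leq1-\sqrt2/2<3/8$, the assumption on $s$, and
$\log(1+x)\leq x$ show that
\[
(t+s-1)\,\ell_t\leq B_t\leq\tfrac38(s-1)+\tfrac18(s-1)+\tfrac12t
=\tfrac12(t+s-1).
\]
So $c_t\geq1/2$, which completes the induction.
\end{proof}

\subsection{Performance on a Finite Horizon}

The original theorem is stated in terms of the spread
$M=\max\{\max_{q\in Q}\|qq^\top-\Sigma\|,\,\lambda_1\}$ and a numerical constant
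$C<175$ inherited from \citet{hnw}. We prove it for every $C\geq2$.

\begin{coro}[Corollaries 6 and 7 of \citealp{dm}]\label{coro:dm}
Let $C\geq2$ and $T\geq1$. Assume~\eqref{eq:assume} and
\[
s\geq1+2C^2\eta^2M^2\log(2CMT\eta/\delta).
\]
Then with probability at least $1-\delta$, both of the following hold:
\begin{align*}
1-(v^\top p_t)^2&\leq2\,\frac{s-1}{s-1+t}
\leq4e^2\,\frac{s+2}{s+1+t}\qquad\text{for all }0\leq t\leq T,\\
R(T)-T\|v-p_0\|&\leq\frac{s-1}{3}
\leq4e^2(s+2)\Bigl(1+\log\frac{T+s}{s}\Bigr).
\end{align*}
\end{coro}

The rightmost expressions are the original bounds, which are trivial when $T=0$.
For the regret bound, Dean and Morgenstern also assume that the support of
$\alpha$ is \emph{self-aligned}: its items have nonnegative inner products with
each other, with $v$, and with $p_0$. They use this to rule out convergence to
$-v$. A bound on $\ell_t$ already does so, and we do not need the assumption.

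\begin{proof}
For any $q\in Q$ we have $\|qq^\top-\Sigma\|\geq1-q^\top\Sigma q\geq1-\lambda_1$,
so $M\geq1/2$. Also $\lambda_1-\lambda_2\leq\operatorname{tr}\Sigma=1$, so
$\eta\geq8$. Hence $s-1\geq2\eta^2\log(16T/\delta)$, and Theorem~\ref{thm:main}
applies. For $t\leq T$,
\[
B_t\leq\tfrac12(s-1)+\eta^2\log\frac{1+T}{\delta}\leq s-1.
\]
The first claim now follows from~\eqref{eq:main} and $1-c_t^2\leq2\ell_t$. The
second follows from~\eqref{eq:main} at $t=T$ and
$1-p_0^\top p_k=\ell_k+(v-p_0)^\top p_k\leq\ell_k+\|v-p_0\|$.
\end{proof}

\subsection{Choosing the Weights}

To keep preferences stationary, the platform should arrange that $v=p_0$.
\citet[Proposition~8]{dm} show that this is a convex condition on the weights.
They also point out that self-alignment is a bilinear condition, which cannot be
passed directly to a convex solver. Without it, a semidefinite feasibility
problem in $(\alpha,\lambda)$ captures everything that is needed.

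\begin{coro}\label{coro:design}
Suppose that the probability weights $\alpha$ and a real number $\lambda$ satisfy
\[
\Sigma p_0=\lambda p_0
\qquad\text{and}\qquad
\Sigma\preceq\lambda I-\frac8\eta\,(I-p_0p_0^\top),
\]
and that $s\geq1+\eta^2\max\{2,\log(1/\delta)\}$. Then with probability at least
$1-\delta$, for all $T\geq0$,
\[
R(T)\leq\frac{\eta^2}{3}\log\Bigl(1+\frac{T}{s-1}\Bigr)
+\frac{\eta^2}{24}\log\frac1\delta.
\]
\end{coro}

The parameters $\eta$ and $s$ describe the user, so it is useful that they can
stay fixed as $T$ grows. The original hypothesis makes $s$ grow at least like
$\log T$. For fixed $\eta$ and $\delta$, the original regret bound is then at
least of order $\log^2T$.

\begin{proof}
The vector $p_0$ is an eigenvector with eigenvalue $\lambda$, and the eigenvalues
of $\Sigma$ on its orthogonal complement are at most $\lambda-8/\eta$.
So~\eqref{eq:assume} holds with $v=p_0$. Apply Theorem~\ref{thm:main}, noting
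that $\ell_0=0$ and $R(T)=\sum_{k<T}\ell_k$.
\end{proof}

\section{Conclusion and Discussion}

The stationarity theorem rests on one comparison. Within $60^\circ$ of the
target, the expected progress of a step is at least a multiple of $\sigma_t^2$,
while its squared range is at most $\sigma_t^2$. The progress therefore pays for
the fluctuations, and what remains is a harmonic sum.

Like the original theorem, our result needs a gap between $\lambda_1$ and
$\lambda_2$, and choosing the weights needs knowledge of $p_0$. The proof uses
the sampling rule only through the identity $\E_t[q_tq_t^\top]=\Sigma$, so it
applies unchanged to adaptive policies that maintain this identity. It would be
interesting to extend it to policies whose weights change as $p_0$ is learned
from noisy affinities, a problem raised by \citet{dm}.

\end{document}
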